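# FairMerge: A Tight Composition Theorem for the Price of Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract** A recommendation list can reveal the gender, age or ethnicity of its recipient. The smallest change to the lists that makes one such attribute unpredictable is its price of fairness. Users have many sensitive attributes, however, and hiding one may expose another.

In this paper we prove that prices of fairness add up. Given a separate repair for each of any number of attributes, of any cardinalities, a polynomial-time algorithm merges them into one deterministic recommendation matrix. Every list in this matrix inherits the demographic guarantees of all the repairs up to a slack $\eta$, and the cost is $O(1/\eta)$ times the sum of their costs. The constant is independent of the users, the items, the attributes and the metric. We show that the factor $1/\eta$ is optimal, and that without slack the loss can be exponential in the number of attributes.

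**Keywords:** Algorithmic bias; Recommender systems; Composition; Optimal transport; Fair clustering

## 1 Introduction

Recommendations are biased with respect to an attribute when the attribute can be inferred from them. Edizel, Bonchi, Hajian, Panisson and Tassa [12] turned this principle into an optimization problem: alter the recommendations as little as possible, so that every predictor of the attribute has a large balanced error. They treated one binary attribute. As the essential next step they named simultaneous fairness for several attributes of arbitrary cardinalities, and they cautioned that it might be unattainable.

Giving everyone the same list hides every attribute, so the real issue is the price. *If each attribute can be hidden cheaply on its own, can all of them be hidden cheaply together?*

### 1.1 Motivating example

The two natural approaches already fail for gender and age.

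The first is to repair one attribute after another. Suppose that list $A$ goes to two young women and two young men, and list $B$ to two older women and two older men. Gender is perfectly hidden. One cheapest way to hide age is to exchange the lists of the young women and the older men. After that exchange, the list determines gender.

The second is to combine the attributes into a single product attribute. Suppose that the four combinations are equally frequent, that $A$ goes to young women and older men, and that $B$ goes to everyone else. Both attributes are already perfectly hidden, yet hiding their product requires changing a constant fraction of the lists.

### 1.2 Paper contributions and roadmap

We determine, up to an absolute constant, the worst-case factor that is lost when repairs are combined.

- **Composition.** Repairs for different attributes can be merged with slack $\eta$, at $O(1/\eta)$ times their total cost, in every metric (Theorem 1). The guarantee covers each list, however few users receive it.
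- **Optimality.** A factor of $\Omega(1/\eta)$ is necessary, even if the output may be randomized. For $m$ attributes and no slack, the factor can be $2^{\Omega(m)}$ (Theorem 3).
- **Algorithms.** We obtain bicriteria approximations for the multi-attribute problem of [12] (Corollary 1), and for fair $k$-median with overlapping groups (Corollary 2).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the results and the algorithm, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Related work

Fairness as unpredictability goes back to Feldman et al. [13], and its price for one attribute is closely tied to optimal transport [9]. The closest work on several attributes is by Hu, Ratz and Charpentier [15], who correct real-valued scores one attribute at a time. They aim at the barycenter of all intersectional groups and rely on an associativity property specific to one dimension. Kearns et al. [16] study fairness on intersections of groups. In our setting, any intersection of interest can be listed as a further attribute. Dwork and Ilvento [11] study a different kind of composition, in which several fair decisions are combined. We know of no earlier bound on the joint price by the individual prices that is independent of the metric space.

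Controlling the demographics of each list is related to $t$-closeness [18] and to fair clustering [8]. Böhm et al. [7] combine matchings between groups of equal size, an argument that needs the groups to be disjoint. Vakilian [21] treats pairwise fairness through tree embeddings. When each point lies in up to $\Delta$ groups, Bera et al. [5] achieve a constant cost ratio while violating each constraint by up to $4\Delta+3$ points, which leaves small clusters unprotected. With overlapping groups and no violation, pairwise fair $k$-median is NP-hard to approximate within $n^{1-\varepsilon}$ [3].

Our proof borrows several techniques. Lemma 1 is a metric analogue of the monotonicity formula for stationary networks [1]. The selection in Lemma 2 is in the spirit of Mettu and Plaxton [20]. The walk in Lemma 3 is inspired by non-reversible samplers [6, 10]. Lemma 4 is Beck–Fiala rounding [4], and Lemma 5 uses filtering [19] and forest rounding [17]. The lower bound exploits exponentially large coefficients, a phenomenon familiar from threshold gates [14].

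## 3 Problem statement

Let $U$ be a set of $N$ users and let $\mathcal Y$ be the set of lists of $k$ items. A *recommendation matrix* $C$ gives each user $u$ a list $C(u)\in\mathcal Y$. For a metric $\mu$ on $\mathcal Y$, put
$$\mathrm{dist}(C,C')=\sum_{u}\mu(C(u),C'(u)).$$
The metrics of [12] are $\mu_1$, which indicates whether two lists differ, and $\mu_2$, which counts replaced items. Our upper bounds hold in any metric space. Throughout, $C$ is the input matrix and $x_u=C(u)$.

**Definition 1** A *repair* is a nonnegative matrix $R(u,y)$, $u\in U$, $y\in\mathcal Y$, whose rows sum to 1. Its cost is $\mathrm{cost}(R)=\sum_{u,y}R(u,y)\mu(x_u,y)$.

A repair may thus be randomized. A recommendation matrix $C'$ is a repair with 0/1 entries and cost $\mathrm{dist}(C,C')$. An *audience* of $C'$ is the set of users who receive one particular list used by $C'$.

**Definition 2** An *attribute* $b$ splits $U$ into $d$ nonempty groups, of sizes $N_1,\dots,N_d$. For a repair $R$, let $H(a,y)=\sum_{u:b(u)=a}R(u,y)$. The *$b$-profile* of a list $y$ used by $R$ is the vector of group shares $\pi_a(y)=H(a,y)/\sum_{a'}H(a',y)$. The *balanced error rate* is
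$$BER(R,b)=1-\frac1d\sum_y\max_a\frac{H(a,y)}{N_a}.\tag{1}$$
The repair is *$\varepsilon$-fair* for $b$ if $BER(R,b)\ge\varepsilon$. The *skew* of $b$ is $\kappa=N/(d\min_aN_a)$.

Eq. (1) is the least average class-conditioned error of any predictor of $b$. For $d=2$ it is the error of the memory-based predictor of [12]. Its largest value is $1-1/d$, which a constant matrix attains. Unlike [12], we use a non-strict inequality, so that perfect fairness is included. The skew equals 1 when the groups have equal sizes.

**Definition 3** Let $b_1,\dots,b_m$ be attributes with $d_j$ groups, skews $\kappa_j$, and thresholds $\varepsilon_j\le1-1/d_j$. The *individual price* $\mathrm{Price}_j(\varepsilon_j)$ is the least distance from $C$ to a matrix that is $\varepsilon_j$-fair for $b_j$. The *joint price* $\mathrm{Price}(\varepsilon_1,\dots,\varepsilon_m)$ is the least distance to a matrix that meets all $m$ requirements.

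**Problem 1 (Simultaneously Fair Recommendation Matrix)** Find a matrix $C'$ that is $\varepsilon_j$-fair for every $b_j$ and minimizes $\mathrm{dist}(C,C')$.

In statements about running time, all numbers are rational and repairs are given by their nonzero entries.

## 4 Analysis and algorithms

### 4.1 The composition theorem

**Theorem 1** *There is an absolute constant $K$ (one may take $K=30000$) with the following property. Given attributes $b_1,\dots,b_m$, repairs $R_1,\dots,R_m$ and slacks $\eta_1,\dots,\eta_m>0$, one can compute in deterministic polynomial time a recommendation matrix $C'$, using only lists of $C$, with*
$$\mathrm{dist}(C,C')\le K\sum_{j=1}^m\frac{\mathrm{cost}(R_j)}{\eta_j},$$
*such that for every $j$:*

1. *the $b_j$-profile of every list of $C'$ is within $\eta_j$, in each coordinate, of a convex combination of the $b_j$-profiles of $R_j$;*
2. *$BER(C',b_j)\ge BER(R_j,b_j)-\kappa_j\eta_j$.*

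By the first property, any upper or lower bound on a group's share that holds for all lists of $R_j$ also holds for all lists of $C'$, up to $\eta_j$. The second property gives the following bound on prices.

**Corollary 1** *For every $\eta>0$,*
$$\mathrm{Price}(\varepsilon_1-\eta,\dots,\varepsilon_m-\eta)\le\frac K\eta\sum_{j=1}^m\kappa_j\,\mathrm{Price}_j(\varepsilon_j).$$
*A matrix that meets the thresholds $\varepsilon_j-\eta$ at twice this bound can be found in polynomial time. Its cost is at most $(2K/\eta)\sum_j\kappa_j$ times the optimum of Problem 1.*

For binary attributes there is also a bound with no skew factor. Let $\omega_j$ be the earth mover's distance between the list distributions of the two groups of $b_j$. Transporting the smaller group's distribution onto the larger group's is a perfectly fair repair of cost $N\omega_j/(2\kappa_j)$. By Theorem 1, an average change of $O(\sum_j\omega_j/\eta)$ per user therefore makes the matrix $(1/2-\eta)$-fair for all the attributes.

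### 4.2 From fairness to balancing

A *charge* is a function $g:U\to\mathbb R$ with sum zero. We write $g(S)=\sum_{u\in S}g(u)$. A *flow* for $g$ is a function $f\ge0$ with $\sum_{u'}(f(u,u')-f(u',u))=g(u)$ for all $u$. Let $\|g\|$ be the least cost $\sum_{u,u'}f(u,u')\mu(x_u,x_{u'})$ of such a flow. The same definitions apply to charges on a set of lists.

We use two standard facts [22]. First, the minimum is attained by a *direct* flow, which ships only from points with $g>0$ to points with $g<0$. Second, by Kantorovich–Rubinstein duality, $\|g\|$ is the maximum of $\sum_ug(u)\varphi(x_u)$ over all 1-Lipschitz $\varphi:\mathcal Y\to\mathbb R$.

**Theorem 2** *Let $g_1,\dots,g_D$ be charges and let $W=\sum_a\|g_a\|$. One can compute in deterministic polynomial time a matrix $C'$, using only lists of $C$, such that $\mathrm{dist}(C,C')\le172W$ and*
$$|g_a(S)|\le85|S|\quad\text{for every audience }S\text{ of }C'\text{ and every }a.$$

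Theorem 1 follows by applying Theorem 2 to the charges
$$g_{j,a}(u)=\frac{85}{\eta_j}\sum_yR_j(u,y)\Big(\mathbf 1[b_j(u)=a]-\pi^j_a(y)\Big),\tag{2}$$
where $\pi^j(y)$ is the $b_j$-profile of $y$ under $R_j$.

### 4.3 Algorithm FairMerge

The algorithm behind Theorem 2 has five steps. Step 3 balances all the charges fractionally. Steps 1 and 2 prepare the instance so that Steps 4 and 5 can make this solution deterministic, losing only a constant factor.

**Step 1: Contraction.** Take an optimal flow $f_a$ for each charge. Join each pair of users $u,u'$ by an edge of weight $w(u,u')=\sum_a(f_a(u,u')+f_a(u',u))$. If $y_u$ denotes the current list of $u$, the *length* of this network is $\sum_{\{u,u'\}}w(u,u')\mu(y_u,y_{u'})$. Initially $y_u=x_u$ and the length is $W$.

A *contraction* selects a list $v$ in use and a radius $r$, and moves to $v$ every user with $\mu(y_u,v)\le r$. It is *profitable* if it shortens the network by more than the total distance that the users move. We perform profitable contractions until none remains. Each reduces the number of lists in use, so there are fewer than $N$ of them. Together they cost at most $W$, and the final length is at most $W$.

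We call the lists still in use *sites*. For a site $v$, let $n_v$ be its number of users and $G_a(v)$ their total charge $g_a$. Its *degree* $\delta(v)$ is the weight of the edges with exactly one end at $v$. Since $f_a$ induces a flow for $G_a$,
$$\sum_a\|G_a\|\le W,\qquad\sum_a|G_a(v)|\le\delta(v).\tag{3}$$
Let $B(v,r)$ be the open ball and $n(B(v,r))$ the number of users in it. Define
$$\mathrm{vol}(v,r)=\sum_{\{u,u'\}}w(u,u')\,\big|\min(\mu(y_u,v),r)-\min(\mu(y_{u'},v),r)\big|.$$

**Lemma 1** *For every site $v$ and every $r>0$,*
$$\delta(v)\le n(B(v,r))+\mathrm{vol}(v,r)/r.$$
*Moreover, if $\mu(v_i,v_{i'})\ge r_i+r_{i'}$ for all $i\ne i'$, then $\sum_i\mathrm{vol}(v_i,r_i)\le W$.*

Sites of high degree cause large rounding errors. Lemma 1 says that such a site either has many users nearby to dilute the error, or is surrounded by enough network length to pay for bringing them.

**Step 2: Hubs.** Regard site $v$ as holding $n_v$ units of divisible mass, all initially free. Put $L_v=\delta(v)/2$, and scan the sites by non-increasing degree. At the turn of $v$:

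- let $\lambda_v$ be the distance from $v$ to the nearest hub chosen so far;
- let $t_v$ be the least radius of a closed ball around $v$ that contains at least $L_v$ free mass.

Either value is $\infty$ if no such hub or radius exists. If $t_v\le\lambda_v/3$, then $v$ becomes a *hub*, it *reserves* the nearest $L_v$ units of free mass, and $\mathrm{hub}(v)=v$. Otherwise $\mathrm{hub}(v)$ is the nearest hub chosen so far. In both cases $\delta(\mathrm{hub}(v))\ge\delta(v)$.

No user moves in this step. Let $\mathrm{res}(p,h)$ be the mass that hub $h$ reserves at site $p$, and put $\mathrm{Res}=\sum_{p,h}\mathrm{res}(p,h)\mu(p,h)$.

**Lemma 2** *Step 2 is well defined, and $\mathrm{Res}\le6W$. There is a function $\rho\ge0$ on the sites such that $\sum_pn_p\rho(p)\le9W$ and*
$$\mu(p,\mathrm{hub}(z))\le10\mu(p,z)+3\rho(p)\quad\text{for all sites }p,z.$$

**Step 3: Fractional balancing.** We solve the linear program given by the next lemma.

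**Lemma 3** *There is a row-stochastic matrix $P$ on the sites such that:*

1. *$P(p,z)=0$ unless $\delta(z)\ge\delta(p)$;*
2. *$\sum_{p,z}n_pP(p,z)\mu(p,z)\le2W$;*
3. *$\big|\sum_pP(p,z)G_a(p)\big|\le\sum_pP(p,z)n_p$ for all $z$ and $a$.*

This lemma is the reason that prices add. Picture a walker who visits users and keeps one bounded counter per attribute. When the gender counter records too much time spent with women, the walker follows the gender flow to a man. That jump disturbs the other attributes, whose counters react in turn. These reactions might be expected to cascade. However, the uniform distribution over users and counter values is stationary, so each flow is used at a fixed rate, however many others there are. Since the counters are bounded, each trajectory is a nearly balanced fractional audience.

Set $Q(p,h)=\sum_{z:\mathrm{hub}(z)=h}P(p,z)$ and $M_h=\sum_pn_pQ(p,h)$. Then $Q(p,h)>0$ implies $\delta(h)\ge\delta(p)$, and Lemmas 2 and 3 give
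$$\sum_{p,h}n_pQ(p,h)\mu(p,h)\le47W,\qquad\Big|\sum_pQ(p,h)G_a(p)\Big|\le M_h.\tag{4}$$

**Step 4: Rounding.** Define the *demand* of a hub as $q_h=(M_h+4L_h)/5$.

**Lemma 4** *One can assign each site, with all its users, to one hub, at total cost at most $47W$, so that the set $S_h$ of users assigned to $h$ satisfies $|g_a(S_h)|\le5q_h$ for all $a$.*

**Step 5: Merging.** It remains to treat the hubs whose demand is large compared with their number of users.

**Lemma 5** *At an additional cost of at most $124W$, one can partition the hubs into classes and move the users of each class to a single hub, so that every class $\mathcal H$ satisfies $\sum_{h\in\mathcal H}q_h\le17\sum_{h\in\mathcal H}|S_h|$.*

**Algorithm 1** FairMerge

```
Input:  C; attributes b_j, repairs R_j and slacks η_j (j = 1,...,m).
Output: A matrix C' as in Theorem 1.
0: Form the charges of Eq. (2) and compute their optimal flows.
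1: Perform profitable contractions until none remains.
2: Choose the hubs and their reservations.
3: Solve the linear program of Lemma 3 and form Q.
4: Round Q to an assignment of sites to hubs (Lemma 4).
5: Merge the hubs (Lemma 5) and output the resulting matrix.
```

### 4.4 Optimality of the bound

**Theorem 3** *Let $0<\eta\le1/16$, let $n=\lfloor\log_2\frac1{4\eta}\rfloor$, and let $t\ge1$ be an integer. There is an instance with metric $\mu_2$ and $m=2nt$ binary attributes of skew 1, in which every repair that is $(1/2-\eta)$-fair for all attributes costs at least*
$$2^{n-3}\sum_j\mathrm{Price}_j(1/2)\ \ge\ \frac1{64\eta}\sum_j\mathrm{Price}_j(1/2)\ >\ 0.$$
*No attribute contributes more than a fraction $1/t$ of the sum. For $t=1$ the statement also holds for $\mu_1$.*

Thus the factor $1/\eta$ in Theorem 1 and Corollary 1 is optimal, and the sum cannot be replaced by a maximum. Taking $t=1$ shows that perfect joint fairness can cost $2^{m/2-3}$ times the sum of the individual prices.

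### 4.5 The case of fair clustering

In fair $k$-median, points of a metric space are assigned to at most $k$ centers so as to minimize the total distance. The share of each group $a$ in each cluster must lie in a given interval $[\alpha_a,\beta_a]$.

**Corollary 2** *Consider a feasible instance with any number of groups, in which each point belongs to at most $\Delta\ge1$ groups. For $0<\eta\le1$, one can find in polynomial time a clustering with at most $k$ centers and cost $O(\Delta/\eta)$ times the fair optimum, in which the share of every group $a$ in every cluster lies in $[\alpha_a-\eta,\beta_a+\eta]$.*

Unlike the additive guarantee of [5], this one constrains clusters of every size.

## 5 Conclusions

Attributes that can be hidden cheaply one at a time can be hidden together, provided that a slack $\eta$ is allowed. The worst-case loss over the sum of their costs is $\Theta(1/\eta)$.

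Our results are theoretical. We report no experiments, and the constant $K$ is far too large to predict practical performance. We also leave open whether the skew factors in Corollary 1 are necessary. They arise only when group shares are converted into balanced error rates.

## A Proofs

### A.1 Proof of Theorem 1

Fix $j$ and omit it from the notation. By the definition of a profile,
$$\sum_uR(u,y)\big(\mathbf 1[b(u)=a]-\pi_a(y)\big)=0$$
for every list $y$ used by $R$. Hence each $g_a$ in Eq. (2) is a charge, and for every 1-Lipschitz $\varphi$,
$$\sum_ug_a(u)\varphi(x_u)=\frac{85}\eta\sum_{u,y}R(u,y)\big(\mathbf 1[b(u)=a]-\pi_a(y)\big)\big(\varphi(x_u)-\varphi(y)\big).$$
By duality,
$$\|g_a\|\le\frac{85}\eta\sum_{u,y}R(u,y)\,\big|\mathbf 1[b(u)=a]-\pi_a(y)\big|\,\mu(x_u,y).\tag{5}$$
The absolute values sum over $a$ to at most 2. Summing also over the attributes gives $W\le170\sum_j\mathrm{cost}(R_j)/\eta_j$. The cost bound follows from Theorem 2, since $172\cdot170<30000$.

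Let $S$ be an audience of $C'$, with profile $\pi'(S)$. The inequalities $|g_a(S)|\le85|S|$ say exactly that
$$\Big\|\pi'(S)-\frac1{|S|}\sum_{u\in S}\sum_yR(u,y)\pi(y)\Big\|_\infty\le\eta.\tag{6}$$
This is the first claim.

For the second, let $\Psi(s)=\max_as_a/(dN_a)$. This function is convex and $(\kappa/N)$-Lipschitz in the maximum norm. By Eq. (1), $1-BER(R,b)=\sum_{u,y}R(u,y)\Psi(\pi(y))$, and likewise for $C'$. Eq. (6) gives
$$|S|\,\Psi(\pi'(S))\le\sum_{u\in S}\sum_yR(u,y)\Psi(\pi(y))+\frac{|S|\kappa\eta}N.$$
Summing over the audiences completes the proof. □

### A.2 Proof of Corollary 1

Apply Theorem 1 to optimal single-attribute matrices, with $\eta_j=\eta/\kappa_j$.

For the algorithmic claim, let $R_j$ be a cheapest $\varepsilon_j$-fair repair that uses only lists of $C$. By Eq. (1), finding it is a linear program of polynomial size. To bound its cost, take an optimal matrix for $b_j$ and replace each of its lists $y$ by a nearest list $y^*$ of $C$. Merging columns of $H$ cannot decrease the $BER$, and
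$$\mu(x_u,y^*)\le\mu(x_u,y)+\mu(y,y^*)\le2\mu(x_u,y).$$
Hence $\mathrm{cost}(R_j)\le2\,\mathrm{Price}_j(\varepsilon_j)$. Finally, each individual price is at most the joint price. □

### A.3 Proof of Theorem 2

Users move only in Steps 1, 4 and 5, at a total cost of at most $W+47W+124W=172W$. Each audience $S$ is formed from whole classes of hubs. Summing over these hubs, Lemmas 4 and 5 give $|g_a(S)|\le5\sum_hq_h\le85|S|$.

In Step 1, only $O(N^2)$ contractions need to be tested at a time. The flows and the matrix $P$ solve linear programs of polynomial size. Step 2 is a single scan, and the procedures in the proofs of Lemmas 4 and 5 take polynomial time. □

### A.4 Proof of Lemma 1

Fix $v$ and write $\xi_u=\mu(y_u,v)$. Let $\mathrm{cut}(s)$ be the weight of the edges with $\xi_u\le s<\xi_{u'}$. Then $\mathrm{vol}(v,s)=\int_0^s\mathrm{cut}$, and $\mathrm{vol}(v,s)/s=\delta(v)$ for small $s>0$.

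Consider the contraction with center $v$ and radius $s$. An edge with both ends in the closed ball is shortened by at least $|\xi_u-\xi_{u'}|$. An edge with $\xi_u\le s<\xi_{u'}$ has length at least $\xi_{u'}-\xi_u$ before the contraction, and $\xi_{u'}$ after it. It is therefore shortened by at least $-\xi_u=(s-\xi_u)-s$. In total, the network is shortened by at least $\mathrm{vol}(v,s)-s\,\mathrm{cut}(s)$. The contraction is not profitable, so
$$\mathrm{vol}(v,s)-s\,\mathrm{cut}(s)\le\sum_{u:\xi_u\le s}\xi_u.$$
Hence, for all but finitely many $s>0$,
$$\frac{d}{ds}\,\frac{\mathrm{vol}(v,s)}s\ge-\frac1{s^2}\sum_{u:\xi_u\le s}\xi_u.$$
Integrating up to $r$ yields
$$\frac{\mathrm{vol}(v,r)}r\ge\delta(v)-\sum_{u:0<\xi_u<r}\xi_u\Big(\frac1{\xi_u}-\frac1r\Big)\ge\delta(v)-n(B(v,r)).$$

For the second claim, put $\varphi_i(p)=\max(0,r_i-\mu(p,v_i))$, so that
$$\mathrm{vol}(v_i,r_i)=\sum_{\{u,u'\}}w(u,u')\,|\varphi_i(y_u)-\varphi_i(y_{u'})|.$$
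The network has length at most $W$, so it suffices to show that $\sum_i|\varphi_i(p)-\varphi_i(p')|\le\mu(p,p')$. The balls $B(v_i,r_i)$ are disjoint. If $p$ and $p'$ lie in different balls $i$ and $i'$, the sum equals
$$r_i+r_{i'}-\mu(p,v_i)-\mu(p',v_{i'})\le\mu(p,p').$$
Otherwise at most one term is nonzero, and each $\varphi_i$ is 1-Lipschitz. □

### A.5 Proof of Lemma 2

Letting $r\to\infty$ in Lemma 1 gives $\delta(v)\le N$. The first site therefore has finite $t_v$ and becomes a hub, and all later sites have finite $\lambda_v$. So the step is well defined, and $\sigma_v=\min(t_v,\lambda_v/3)$ is finite. Note that $\sigma_h=t_h$ for a hub $h$, and that $\mu(v,\mathrm{hub}(v))\le3\sigma_v$ for every site.

If $\sigma_v>0$, two facts hold at the start of the turn of $v$:

- (a) The free mass in $B(v,\sigma_v)$ is less than $L_v$, because $\sigma_v\le t_v$.
- (b) All reserved mass in $B(v,\sigma_v)$ is at distance at least $2\sigma_v$ from the hub that reserved it, because $\lambda_v\ge3\sigma_v$.

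*A packing inequality.* Let $\mathrm{Res}_v$ be the part of $\mathrm{Res}$ due to mass located in $B(v,\sigma_v/3)$. Lemma 1 with $r=\sigma_v/3$, together with (a) and (b), gives
$$2L_v\le L_v+\frac{\mathrm{Res}_v}{2\sigma_v}+\frac{3\,\mathrm{vol}(v,\sigma_v/3)}{\sigma_v}.$$
Call a set $F$ of sites with positive $\sigma$ *separated* if $\mu(v,v')\ge(\sigma_v+\sigma_{v'})/3$ for all distinct $v,v'\in F$. Multiply the last inequality by $\sigma_v$ and sum over such a set. The balls are disjoint, so the second claim of Lemma 1 gives
$$\sum_{v\in F}L_v\sigma_v\le\mathrm{Res}/2+3W.\tag{7}$$

*The cost of the reservations.* We claim that the hubs with positive $\sigma$ are separated. Let $h$ precede $h'$. Then $\sigma_{h'}\le\mu(h,h')/3$. By (a), no free mass remains in $B(h,\sigma_h)$ after the turn of $h$, while $h'$ later finds free mass within distance $\sigma_{h'}$ of itself. Thus $\sigma_h\le\mu(h,h')+\sigma_{h'}$. It follows that $\sigma_h+\sigma_{h'}\le\frac53\mu(h,h')$, which proves the claim.

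Eq. (7) now gives $\mathrm{Res}\le\sum_hL_h\sigma_h\le\mathrm{Res}/2+3W$. Therefore $\mathrm{Res}\le6W$, and the right side of Eq. (7) is at most $6W$.

*The function $\rho$.* Let $\rho(p)$ be the largest $\sigma_z$ among the sites $z$ with $\mu(p,z)<\sigma_z/3$, or 0 if there is none. Then $\sigma_z\le3\mu(p,z)+\rho(p)$ for all $p,z$, and so
$$\mu(p,\mathrm{hub}(z))\le\mu(p,z)+3\sigma_z\le10\mu(p,z)+3\rho(p).$$

Build a separated set $F$ greedily, scanning the sites with positive $\sigma$ by non-increasing $\sigma$. Suppose that $\rho(p)>0$ is attained by $z$. Some $v\in F$, possibly $z$ itself, has $\sigma_v\ge\sigma_z$ and $\mu(z,v)<(\sigma_z+\sigma_v)/3$. Then $p\in B(v,\sigma_v)$ and $\rho(p)\le\sigma_v$. Associate $p$ with one such $v$.

Consider the mass of the sites associated with $v$. By (a), the part that was free at the start of the turn of $v$ contributes at most $L_v\sigma_v$ to $\sum_pn_p\rho(p)$. By (b), the rest contributes at most half of what it contributes to $\mathrm{Res}$. Hence
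$$\sum_pn_p\rho(p)\le\sum_{v\in F}L_v\sigma_v+\mathrm{Res}/2\le9W.\qquad\square$$

### A.6 Proof of Lemma 3

Let $F_a$ be the sum of an optimal direct flow for $G_a$ and its transpose. It is symmetric, it joins only sites at which $G_a$ has opposite signs, and
$$\sum_{p'}F_a(p,p')=|G_a(p)|,\qquad\sum_{p,p'}F_a(p,p')\mu(p,p')=2\|G_a\|.$$

*The walk.* Fix an integer $\ell\ge2$. We define a continuous-time Markov chain on pairs $(p,c)$, where $p$ is a site and $c\in\{1,\dots,\ell\}^D$. For each $a$, a clock rings at rate $\ell|G_a(p)|/n_p$. When it rings, we add $\mathrm{sgn}\,G_a(p)$ to $c_a$, provided that the result lies in $\{1,\dots,\ell\}$. Otherwise an *overflow* occurs: $c$ is unchanged, and $p$ is replaced by $p'$ with probability $F_a(p,p')/|G_a(p)|$.

*Stationarity.* Give state $(p,c)$ the probability $n_p/(N\ell^D)$, and let $\beta=\ell^{1-D}/N$. The probability flux out of $(p,c)$ due to clock $a$ is $\beta|G_a(p)|$. We check that the flux into $(p,c)$ due to clock $a$ is the same. Suppose that $G_a(p)>0$. Overflows into $p$ come from sites with $G_a<0$, so they occur only when $c_a=1$.

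- If $c_a>1$, the only incoming transition is from the same site with counter value $c_a-1$. Its flux is $\beta|G_a(p)|$.
- If $c_a=1$, the only incoming transitions are overflows. Their flux is $\beta\sum_{p'}F_a(p',p)=\beta|G_a(p)|$.

The case $G_a(p)<0$ is symmetric, and both fluxes vanish when $G_a(p)=0$. The distribution is therefore stationary. Run the chain from it during the time interval $[0,1]$, and let $p_t$ be the site at time $t$.

*The walk is short.* For given $a$ and $p$ with $G_a(p)\ne0$, exactly $\ell^{D-1}$ counter vectors allow an overflow. So the expected number of jumps from $p$ to $p'$ due to clock $a$ is $F_a(p,p')/N$. By Eq. (3), the expected total distance traveled is at most $2W/N$. The expectation of the total number $J$ of overflows does not depend on $\ell$.

*The walk is balanced.* Let $A_a=\int_0^1G_a(p_t)/n_{p_t}\,dt$. Let $X_a$ count the rings of clock $a$, each with the sign of $G_a$ just before the ring. The compensator of this signed count is $\ell A_a$. Thus $X_a-\ell A_a$ is the final value of a martingale that starts at 0 and has jumps $\pm1$. Its second moment equals the expected number of rings, which is $O(\ell)$. Here and below, the implied constants depend on the instance but not on $\ell$.

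The rings that are not overflows sum to the net change of $c_a$, so $|X_a|\le\ell+J$. Consequently $|A_a|\le1+E_a$, where
$$E_a=\frac{J+|X_a-\ell A_a|}\ell,\qquad\mathbb E\,E_a=O(\ell^{-1/2}).$$

*The matrix.* Let $Z$ be the visited site of largest degree, with ties broken by a fixed order. Define
$$P_\ell(p,z)=\frac N{n_p}\,\mathbb E\Big[\mathbf 1[Z=z]\int_0^1\mathbf 1[p_t=p]\,dt\Big].$$
By stationarity, $P_\ell$ is row-stochastic. It has property 1 by the choice of $Z$. Its cost is $N\,\mathbb E\int_0^1\mu(p_t,Z)\,dt$. This is at most $2W$, because $\mu(p_t,Z)$ never exceeds the total distance traveled. Finally, $\sum_pP_\ell(p,z)n_p=N\Pr[Z=z]$, and
$$\Big|\sum_pP_\ell(p,z)G_a(p)\Big|=N\,\big|\mathbb E\big[\mathbf 1[Z=z]A_a\big]\big|\le N\Pr[Z=z]+O(\ell^{-1/2}).$$
The row-stochastic matrices form a compact set, and any limit point of $P_\ell$ as $\ell\to\infty$ has all three properties. □

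### A.7 Proof of Lemma 4

We modify $Q$ gradually. Call an entry *floating* if it lies strictly between 0 and 1. Other entries are never changed. Call a pair $(h,a)$ *heavy* if the sum of $|G_a(p)|$ over the floating entries $(p,h)$ exceeds $2\delta(h)$.

Suppose that there are $f>0$ floating entries, of which $f_h$ lie in column $h$. A row with a floating entry has at least two, so there are at most $f/2$ such rows. By Eq. (3), each floating entry $(p,h)$ satisfies $\sum_a|G_a(p)|\le\delta(p)\le\delta(h)$. Hence a column with $f_h>0$ has fewer than $f_h/2$ heavy pairs, and there are fewer than $f/2$ in all.

Preserving the row sums, and the sums $\sum_pQ(p,h)G_a(p)$ of the heavy pairs, thus imposes fewer than $f$ homogeneous linear conditions on a change of the floating entries. Choose a nonzero solution, with its sign selected so that the cost does not increase. Move in that direction until some entry stops floating, and repeat until the matrix is integral.

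The sum belonging to $(h,a)$ is unchanged while the pair is heavy. Afterwards each floating entry changes by at most 1, so the sum changes by at most $2\delta(h)$. By Eq. (4), the final cost is at most $47W$, and $|g_a(S_h)|\le M_h+2\delta(h)=5q_h$. □

### A.8 Proof of Lemma 5

Write $s_h=|S_h|$, and let $h(p)$ be the hub to which Step 4 assigns site $p$.

*Routing the demands.* Define
$$\tau(h,h')=\frac15\sum_{p:h(p)=h'}\big(n_pQ(p,h)+4\,\mathrm{res}(p,h)\big).$$
Then $\sum_{h'}\tau(h,h')=q_h$. No mass is reserved twice, so $s'_{h'}:=\sum_h\tau(h,h')\le s_{h'}$. Using $\mu(h,h(p))\le\mu(h,p)+\mu(p,h(p))$, we get
$$\sum_{h,h'}\tau(h,h')\mu(h,h')\le\frac{47W+4\cdot6W}5+47W\le62W.$$
Since $\tau$ is a flow for the charge $q-s'$, that charge has a direct flow of cost at most $62W$. Fix one. Each *receiver* $h'$ of this flow has $q_{h'}\le s_{h'}$ and receives at most $s_{h'}$.

Call $h$ *needy* if $q_h>2s_h$. A needy hub ships more than $q_h/2$. Let $T_h>0$ be the cost of its shipments, and let $r_h=4T_h/q_h$. At most $q_h/4$ is shipped farther than $r_h$. For each needy $h$, keep exactly $q_h/4$ of its shipments of length at most $r_h$, and discard all the remaining flow.

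The kept shipments form a bipartite graph between needy hubs and receivers. Shifting flow alternately around a cycle removes an edge and preserves the total at every vertex. We may therefore assume that the graph is a forest, and we root its trees arbitrarily.

*First phase.* Every needy $h$ that ships at least $q_h/8$ to its parent moves its users to that parent. A receiver $h'$, together with the hubs that join it, forms a *block*. The total demand of the block is at most $s_{h'}+8s_{h'}$, hence at most 9 times its number of users.

*Second phase.* Every other needy $h$ ships at least $q_h/8$ to its children. Their blocks therefore contain at least $q_h/8$ users in total. If one of these blocks has at least $q_h/8$ users, move the users of $h$ to it. Otherwise, select some of the blocks, with between $q_h/8$ and $q_h/4$ users in total, and move them to $h$.

In both cases, $h$ and the blocks involved form a class whose demand is at most $9+8=17$ times its number of users. Each receiver has at most one parent, so no block is involved twice. Unused blocks are classes of their own. Every remaining hub is not needy, and forms a singleton class with $q_h\le2s_h$.

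Each needy $h$ causes at most $q_h/2$ users to move a distance of at most $r_h$, which costs at most $2T_h$. The total is at most $124W$. □

### A.9 Proof of Theorem 3

*The instance for $t=1$.* The users are the triples $(s,i,\zeta)$ with $s,\zeta\in\{\pm1\}$ and $0\le i<2^{n-1}$, so $N=2^{n+1}$. There are two items, and each user receives one of them according to the sign $s$. On such lists $\mu_1=\mu_2$.

For $0\le j<n$, let $e_j(i)\in\{-1,0,1\}$ be the $j$th binary digit of $i+1$ minus that of $i$. Define $2n$ attributes with values $\pm1$ by
$$b_j^\pm(s,i,\zeta)=\begin{cases}s\,e_j(i)&\text{if }e_j(i)\ne0,\\ \pm\zeta&\text{if }e_j(i)=0.\end{cases}$$

*The individual prices.* The sum of $b_j^\pm$ over the users of sign $s$ is $2s\sum_ie_j(i)$. This telescopes to 0 for $j<n-1$, and to $2s$ for $j=n-1$. Every attribute therefore splits the users in half, and all but the two attributes $b_{n-1}^\pm$ are perfectly hidden by $C$. Each of these two becomes perfectly hidden when the two users $(1,2^{n-1}-1,\pm1)$ receive the other item. So the sum of the individual prices is positive and at most 4.

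*The joint price.* For a repair $R$ and a function $b:U\to\mathbb R$, let
$$\mathrm{adv}(b)=\frac1{2N}\sum_y\Big|\sum_uR(u,y)b(u)\Big|.$$
This is a seminorm in $b$. If $b$ takes the values $\pm1$ equally often, Eq. (1) gives
$$BER(R,b)=\frac12-\mathrm{adv}(b)=\frac1N\sum_y\min\{H(1,y),H(-1,y)\}.\tag{8}$$
Since $\sum_j2^je_j(i)=1$, every user satisfies
$$s=\sum_{j=0}^{n-1}2^{j-1}\big(b_j^++b_j^-\big).$$
If $R$ is $(1/2-\eta)$-fair for all attributes, it follows that $\mathrm{adv}(s)\le2^n\eta\le1/4$. Apply Eq. (8) with $s$ as the attribute. It shows that $\sum_y\min\{H(1,y),H(-1,y)\}\ge N/4$.

The distances from any list $y$ to the two original lists sum to at least 1. Hence $\mathrm{cost}(R)\ge N/4=4\cdot2^{n-3}$. As $2^n>1/(8\eta)$, this proves the case $t=1$.

*General $t$.* Take as users the $N^t$ tuples of $t$ users of the instance above. Each coordinate has its own pair of items and its own $2n$ attributes, and a user receives one item from each pair. An attribute is perfectly hidden by making the change above in its own coordinate only, since the audiences are then product sets. So the individual prices have a positive sum of at most $4tN^{t-1}$, to which all coordinates contribute equally by symmetry.

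The metric $\mu_2$ is the sum, over the pairs of items, of half the $\ell_1$ distance on that pair. The argument for the joint price applies to each of these $t$ pseudometrics separately. The total cost is therefore at least $tN^t/4$, which gives the same ratio. □

### A.10 Proof of Corollary 2

Let $OPT$ be the fair optimum. We begin as in [5]. A polynomial-time constant-factor algorithm for unconstrained $k$-median [2] gives a set $Z$ of at most $k$ centers with $\sum_u\mu(x_u,Z)=O(OPT)$.

Call the replacement of each center $y$ by a nearest $y^*\in Z$ a *projection*. It only merges clusters, so it preserves bounds on group shares. It also satisfies $\mu(x_u,y^*)\le2\mu(x_u,y)+\mu(x_u,Z)$. Projecting the optimum shows that the cheapest fractional fair assignment $R$ to $Z$ costs $O(OPT)$. We compute $R$ by linear programming.

Define one charge per group as in Eq. (2), using $R$, the slack $\eta$ and the indicator of the group. The indicators of a point sum to at most $\Delta$, and so do the group shares at any center. Eq. (5) therefore gives $W\le170\Delta\,\mathrm{cost}(R)/\eta$.

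Theorem 2 yields a clustering of cost $O(\Delta/\eta)\cdot OPT$. By Eq. (6), all its shares lie in the intervals $[\alpha_a-\eta,\beta_a+\eta]$. Projecting it to $Z$ completes the proof. □
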